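\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Online Learning with a Continuum of Tasks:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a decision maker who faces a continuum of tasks indexed by
$[0,1]$ and who may change action at most $m$ times along this interval.
Lugosi, Papaspiliopoulos, and Stoltz gave a high-probability regret bound
for an exponentially weighted average forecaster in this model. We give a
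short proof of their theorem, with the same forecaster and the same constants,
using only Hoeffding's lemma and an induction on $m$. The induction replaces
the geometric part of the original proof and also closes a gap in it.
\end{abstract}

\section{Introduction}

In online multi-task learning, several repeated games are played at once and
some relation is assumed between them, see \cite{AbBaRa07,DeLoSi07}.
In the model of Lugosi, Papaspiliopoulos, and Stoltz \cite{LuPaSt09}, the
relation is a hard constraint on the actions that may be taken together.

As an example, think of a seller whose customers are ranked by age and who has
$N$ offers to choose from. In each campaign the seller splits the customers into
at most $m+1$ age brackets and sends one offer to each bracket. When the
population is represented by $[0,1]$, a campaign is a step function
with at most $m$ shifts. The theorem of \cite[Section~9.2]{LuPaSt09}, which is
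our subject, states that exponential weighting over these functions has a regret
of order $\sqrt{(m+1)\,n \ln (Nn)}$ after $n$ rounds, with explicit constants
and with no regularity assumption on the losses.
\medskip

The difficulty is to show that every step function has enough prior mass
around it. In \cite{LuPaSt09}, which contains the only proof we know of, a
neighborhood of the step function is replaced by a ball of shift vectors.
The shifts are then mapped to their spacings, which are uniformly distributed over a
simplex, and the shrinking argument of Blum and Kalai \cite{BlKa97} is
invoked. As explained in Section~\ref{sec:compare}, the passage
from shifts to spacings does not preserve distances, so that this route, as
written, does not yield the stated constants.

We need none of these steps. We integrate out the last shift,
subtract its displacement from the error still allowed, and are left with the
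same problem for $m-1$ shifts. The only computation is
\[
\int_0^\epsilon \frac{r^{m-1}}{(m-1)!} \dd r = \frac{\epsilon^m}{m!}~,
\]
and the resulting estimate is sharp.
\medskip

The other ingredients are classical. The potential argument and the
martingale argument for randomized forecasters may be found in
\cite[Chapters~2 and~4]{CeLu06}; we merely run them together.
The idea of restricting the potential to a neighborhood of the comparator is
taken from \cite{BlKa97,LuPaSt09}. Priors on step functions with uniformly drawn
jumps also appear in Bayesian statistics, see \cite{CoLa06} for consistency
and \cite{ReSc18} for contraction rates obtained from small-ball estimates.

\section{Setup and notation}

Let $\cX$ be a set of $N$ actions and let $m \geq 0$ be an integer.
For $b \in [0,1]$, the set
\[
\Delta_m(b) = \bigl\{ g \in \mathbb{R}^m : \ 0 \leq g_1 \leq \cdots \leq g_m \leq b \bigr\}
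\]
has volume $b^m/m!$. (For $m=0$ it is a single point, of volume $1$.)
Actions $a = (a_0,\ldots,a_m) \in \cX^{m+1}$ and shifts $g \in \Delta_m(1)$
define a step function on $[0,1]$ by
\[
I_{a,g}(u) = a_j~, \qquad \mbox{where} \quad j = \bigl| \{ i : \ g_i \leq u \} \bigr|~.
\]
Repeated actions and repeated shifts are allowed, so these functions form
the set $\cA$ of all right-continuous step functions from $[0,1]$ to $\cX$ with
at most $m$ shifts. We write $d(I,J)$ for the Lebesgue measure of
$\{ u : I(u) \ne J(u) \}$.

At round $t$, the opponent picks a measurable function
$\psi_t : [0,1] \times \cX \to [0,1]$ and the decision maker draws
$I_t \in \cA$ from a distribution $\bp_t$. Then $\psi_t$ is revealed and
the decision maker pays $\ell_t(I_t)$, where
\[
\ell_t(I) = \int_0^1 \psi_t \bigl( u, I(u) \bigr) \dd u \ \in [0,1]~.
\]
The opponent may react to the past but does not see the current draw.
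That is, $I_t$ has conditional law $\bp_t$ given the $\sigma$--algebra $\cF_t$
generated by $\psi_1,\ldots,\psi_t$ and $I_1,\ldots,I_{t-1}$.
With $L_t = \ell_1 + \cdots + \ell_t$ and $L_0 = 0$, the regret is
\[
R_n = \sum_{t=1}^n \ell_t(I_t) - \inf_{I \in \cA} L_n(I)~.
\]

\subsection*{Structure of the paper}

Section~\ref{sec:main} recalls the forecaster, states the theorem, and
contains its complete proof. Section~\ref{sec:compare} compares this proof with the
original one.

\section{The ideal forecaster and its regret}
\label{sec:main}

Let $\mu$ be the law of $I_{a,g}$ when $(a,g)$ is uniform on
$\cX^{m+1} \times \Delta_m(1)$. In other words, the actions are independent and
uniform, and the shifts are obtained by sorting $m$ independent uniform points.
The ideal forecaster of \cite{LuPaSt09}, with parameter $\eta$, uses
\[
\mathrm{d}\bp_t(I) = \frac{e^{-\eta L_{t-1}(I)}}{W_{t-1}} \dd\mu(I)~,
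\qquad \mbox{where} \quad
W_t = \int_\cA e^{-\eta L_t} \dd\mu~.
\]

\begin{theorem}[\cite{LuPaSt09}]
\label{th:main}
Let $n \geq 1$ and
\[
\eta = \sqrt{\frac{8 (m+1) \ln (N \sqrt{n})}{n}}~.
\]
For every opponent and every $\delta \in (0,1)$, with probability at least
$1-\delta$,
\[
R_n \leq \sqrt{n} \left( 1 + \sqrt{\frac{(m+1) \ln (N \sqrt{n})}{2}} \right)
+ \sqrt{\frac{n}{2} \ln \frac{1}{\delta}}~.
\]
\end{theorem}

(The words ``at most $1-\delta$'' in the original statement are a misprint.)
The proof rests on the following lemma, in which the losses play no role.

\begin{lemma}
\label{lm:vol}
Let $0 \leq \epsilon \leq b \leq 1$, $a \in \cX^{m+1}$, and $s \in \Delta_m(b)$.
The set of $g \in \Delta_m(b)$ such that $d(I_{a,g},I_{a,s}) \leq \epsilon$
has volume at least $\epsilon^m/m!$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being clear. Let $m \geq 1$.
If $s_m \leq \epsilon$, then every $g \in \Delta_m(\epsilon)$ belongs to the
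set, because both functions equal $a_m$ on $[\epsilon,1]$, and we are done.

If $s_m > \epsilon$, fix $r \in [0,\epsilon]$ and put the last shift at
$g_m = s_m - (\epsilon - r)$, so that $r \leq g_m \leq b$.
The other shifts $g' = (g_1,\ldots,g_{m-1})$ range over $\Delta_{m-1}(g_m)$.
Let $a' = (a_0,\ldots,a_{m-1})$ and define $s' \in \Delta_{m-1}(g_m)$ by
$s'_j = \min\{s_j,g_m\}$. The functions $I_{a,g}$ and $I_{a,s}$ both equal
$a_m$ on $[s_m,1]$, while on $[0,g_m)$ they equal $I_{a',g'}$ and $I_{a',s'}$,
respectively. The interval in between has length $\epsilon - r$, so
\[
d(I_{a,g},I_{a,s}) \leq \epsilon - r + d(I_{a',g'},I_{a',s'})~.
\]
By the induction hypothesis, with $(r,g_m)$ in place of $(\epsilon,b)$, the last
term is at most $r$ on a set of $g'$ of volume at least $r^{m-1}/(m-1)!$.
Integrating over $r \in [0,\epsilon]$ gives $\epsilon^m/m!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
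The regret is zero if $N=1$, so we assume $N \geq 2$, and thus $\eta > 0$.
Hoeffding's lemma \cite{Hoe63} states that
$\E\, e^{\theta X} \leq e^{\theta \E X + \theta^2/8}$ for every real $\theta$
and every random variable $X$ with values in $[0,1]$. We apply it to $\ell_t$
under $\bp_t$, once at $\theta > 0$ and once at $-\eta$. The two means cancel,
and we get
\[
\E \left[ e^{\theta \ell_t(I_t)} \Bigl( \frac{W_t}{W_{t-1}} \Bigr)^{\theta/\eta}
\,\middle|\, \cF_t \right]
= \left( \int e^{\theta \ell_t} \dd\bp_t \right)
\left( \int e^{-\eta \ell_t} \dd\bp_t \right)^{\theta/\eta}
\leq e^{\theta(\theta+\eta)/8}~.
\]
Since $W_0 = 1$, successive conditioning shows that
$e^{\theta \sum_{t=1}^n \ell_t(I_t)} \, W_n^{\theta/\eta}$ has expectation at
most $e^{n\theta(\theta+\eta)/8}$. We take $\theta = \sqrt{8 \ln(1/\delta)/n}$.
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}
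\label{eq:upper}
\sum_{t=1}^n \ell_t(I_t) \leq - \frac{\ln W_n}{\eta} + \frac{n\eta}{8}
+ \sqrt{\frac{n}{2} \ln \frac{1}{\delta}}~.
\end{equation}

Now let $J = I_{a,s}$ be any element of $\cA$ and let $\epsilon = 1/\sqrt{n}$.
The prior draws the actions $a$ with probability $N^{-(m+1)}$ and draws the shifts
with density $m!$ on $\Delta_m(1)$. By Lemma~\ref{lm:vol} with $b=1$, the set
$\{ I : d(I,J) \leq \epsilon \}$ therefore has mass at least
$\epsilon^m/N^{m+1} \geq (N\sqrt{n})^{-(m+1)}$. On this set
$L_n(I) \leq L_n(J) + \sqrt{n}$, because $0 \leq \psi_t \leq 1$.
Restricting the integral $W_n$ to it, we obtain
\begin{equation}
\label{eq:lower}
- \frac{\ln W_n}{\eta} \leq L_n(J) + \sqrt{n} + \frac{(m+1) \ln (N\sqrt{n})}{\eta}~.
\end{equation}
This holds for every sequence of losses and every $J$, so we may take the
infimum over $J$ and substitute in (\ref{eq:upper}). For the chosen $\eta$,
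the last term of (\ref{eq:lower}) and the term $n\eta/8$ add up to
$\sqrt{n (m+1) \ln (N\sqrt{n})/2}$, which is the stated bound.
\end{proof}

\begin{remark}
Lemma~\ref{lm:vol} is sharp. If $s = (0,\ldots,0)$ and $a_m$ differs from
$a_0,\ldots,a_{m-1}$, then $d(I_{a,g},I_{a,s}) = g_m$ and the set in
the lemma is exactly $\Delta_m(\epsilon)$.
\end{remark}

\section{Comparison with the original argument}
\label{sec:compare}

The inequality
\begin{equation}
\label{eq:mass}
\mu \bigl\{ I : \ d(I,J) \leq \epsilon \bigr\} \geq \frac{\epsilon^m}{N^{m+1}}~,
\end{equation}
which we derived from Lemma~\ref{lm:vol}, is already stated in \cite{LuPaSt09}.
The argument given there involves three sets of shifts around $J = I_{a,s}$,
\begin{align*}
B_1 & = \bigl\{ g \in \Delta_m(1) : \ d(I_{a,g},I_{a,s}) \leq \epsilon \bigr\}~, \\
B_2 & = \bigl\{ g \in \Delta_m(1) : \ \| g - s \|_1 \leq \epsilon \bigr\}~, \\
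B_3 & = \bigl\{ g \in \Delta_m(1) : \ \| V(g) - V(s) \|_1 \leq \epsilon \bigr\}~,
\end{align*}
where $V(g) = (g_1, g_2 - g_1, \ldots, 1 - g_m)$ is the vector of spacings.
It uses the inclusion $B_2 \subset B_1$, identifies $B_2$ with $B_3$, and assigns
probability $\epsilon^m$ to $B_3$ by appealing to \cite{BlKa97}.

The inclusion is correct but the identification is not, and neither $B_2$ nor
$B_3$ is enough on its own. The set $B_2$ may be too small: for
$s = (0,\ldots,0)$, its probability is that of $m$ independent uniform variables having
sum at most $\epsilon$, which is $\epsilon^m/m!$ rather than $\epsilon^m$.
The set $B_3$ need not lie in $B_1$. To see this, take $m \geq 3$,
$0 < \epsilon \leq 1/m$, two alternating actions, and $s_j = j/(m+1)$. Moving all
shifts to the right by $\epsilon/2$ changes only the first and last spacings
and gives a point of $B_3$, yet it changes the step function on a set of measure
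$m\epsilon/2$.

The same example rules out the shrunken simplex
$(1-\epsilon) s + \epsilon \Delta_m(1)$ of \cite{BlKa97}, whose point
$(1-\epsilon)s$ also changes the step function on a set of measure $m\epsilon/2$.
Shrinking by $\epsilon/m$ instead does give a subset of $B_1$, but its
probability is $(\epsilon/m)^m$, which adds $(m \ln m)/\eta$ to
(\ref{eq:lower}). Lemma~\ref{lm:vol} avoids this loss by working with $B_1$
directly: an interval on which the two functions may disagree is charged only
once, however many shifts of $J$ it contains. Thus (\ref{eq:mass}) and
Theorem~\ref{th:main} hold with exactly the constants announced in
\cite{LuPaSt09}.

\begin{thebibliography}{ABR07}

\bibitem[ABR07]{AbBaRa07}
J.~Abernethy, P.~Bartlett, and A.~Rakhlin.
\newblock Multitask learning with expert advice.
\newblock In {\em Proceedings of the 20th Annual Conference on Learning Theory}, 2007.

\bibitem[BK97]{BlKa97}
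A.~Blum and A.~Kalai.
\newblock Universal portfolios with and without transaction costs.
\newblock In {\em Proceedings of the 10th Annual Conference on Computational
Learning Theory}, pages 309--313, 1997.

\bibitem[CBL06]{CeLu06}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem[CL06]{CoLa06}
M.~Coram and S.~P. Lalley.
\newblock Consistency of Bayes estimators of a binary regression function.
\newblock {\em The Annals of Statistics}, 34(3):1233--1269, 2006.

\bibitem[DLS07]{DeLoSi07}
O.~Dekel, P.~M. Long, and Y.~Singer.
\newblock Online learning of multiple tasks with a shared loss.
\newblock {\em Journal of Machine Learning Research}, 8:2233--2264, 2007.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58:13--30, 1963.

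\bibitem[LPS09]{LuPaSt09}
G.~Lugosi, O.~Papaspiliopoulos, and G.~Stoltz.
\newblock Online multi-task learning with hard constraints.
\newblock In {\em Proceedings of the 22nd Annual Conference on Learning Theory},
2009. arXiv:0902.3526.

\bibitem[RS18]{ReSc18}
M.~Rei{\ss} and J.~Schmidt-Hieber.
\newblock Nonparametric Bayesian analysis of the compound Poisson prior for
support boundary recovery.
\newblock arXiv:1809.04140, 2018.

\end{thebibliography}

\end{document}
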